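\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\GD{{\mathcal D}}
\def\GL{{\mathcal L}}
\def\GP{{\mathcal P}}
\def\GR{{\mathcal R}}
\def\one{{\mathbf 1}}
\def\nuc{{\rm nuc}}
\def\phi{\varphi}
\def\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Time-varying model reduction and\\ weighted Hankel operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be gained, in the reduction of a stable single-input single-output time-invariant system, by letting the reduced model vary in time. In the induced $L^p$ norm, $1\le p\le\infty$, the best time-invariant model with $300n$ states has an error within a factor $n^{|1/2-1/p|+o(1)}$ of that of the best linear time-varying model with $n$ states, and this exponent is sharp for every $p$. For the BIBO norm the factor is $O(\sqrt{n\log n})$, and it becomes bounded when $O(n^2\log n)$ time-invariant states are allowed. Conversely, for each $\eta>0$ there is a $\delta>0$ such that, for large $n$ and suitable systems, a periodic model with $n$ states beats all time-invariant models with $n^{1+\delta}$ states by a factor $n^{1/2-\eta}$ in this norm. The upper bounds use diffusive representations and weighted Hankel operators, and the examples use the non-rigidity of the trigonometric system.
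\end{abstract}

\section{Introduction}

This paper concerns a basic question in model reduction. If the system to be approximated is time-invariant, is anything lost by requiring the approximation to be time-invariant as well? We treat all the induced $L^p$ norms, with the BIBO (or peak-to-peak) norm as the case of main interest.

Our systems have one input and one output, and are given by
\[
(T_hu)(t)=\int_0^t h(t-\tau)u(\tau)\,d\tau,\qquad h\in L^1(0,\infty).
\]
We write $\|h\|_{(p)}$ for the norm of $T_h$ on $L^p(0,\infty)$, which is also the norm of convolution by $h$ on $L^p(\RR)$. Thus $\|h\|_{(\infty)}=\|h\|_1$ is the BIBO norm, and $\|h\|_{(2)}$ is the $H^\infty$ norm of the transfer function $\GL h$. Let $\GR_m$ be the set of impulse responses of stable systems of McMillan degree at most $m$, and put
\[
E_m^p(h)=\inf\{\|h-r\|_{(p)}:r\in\GR_m\}.
\]
Scalars are complex. For real $h$ one obtains a real approximant, of at most twice the degree, by taking real parts.

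A \emph{time-varying model with $n$ states} is the input/output operator $K$ of a system
\[
\dot x=\mathbf A(t)x+\mathbf B(t)u,\qquad y=\mathbf C(t)x,\qquad x(0)=0\in\CC^n,
\]
with locally bounded measurable coefficients. Equivalently, identifying integral operators with their kernels,
\begin{equation}\label{eq:kernel}
K(t,\tau)=\sum_{i=1}^n f_i(t)g_i(\tau)\qquad(0<\tau<t),
\end{equation}
where the $f_i$ and $g_i$ are locally bounded and measurable. We define
\[
V_n^p(h)=\sup_{L>0}\ \inf_K\ \|T_h-K\|_{L^p(0,L)\to L^p(0,L)},
\]
so that $V_n^p(h)\le E_n^p(h)$. Letting $K$ depend on the horizon $L$ only strengthens our upper bounds; in our examples a single model serves for all time. Transposition followed by the reflection $t\mapsto L-t$ preserves both $T_h$ and the class \eqref{eq:kernel}. Hence
\begin{equation}\label{eq:dual}
E_m^p=E_m^{p'},\qquad V_n^p=V_n^{p'}\qquad(1/p+1/p'=1).
\end{equation}

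There are two reasons to expect that time variation is of little use. First, when the order is unrestricted, time-varying compensators do not improve optimal disturbance rejection for time-invariant plants; see Feintuch and Francis \cite{FF} for $p=2$, and Shamma and Dahleh \cite{SD} for $p=\infty$. Such results can be proved by averaging over time shifts. However, an average of $n$-state models need not have finitely many states.

Second, the standard lower bounds in model reduction use only the fact that the map from past inputs to future outputs has rank at most $n$, and \eqref{eq:kernel} has this property too. This applies to the Hankel singular value bound in $H^\infty$, and to the weighted Hankel bound of Glover, Lam and Partington \cite{GLP} in $H^2$. For the BIBO norm there are upper bounds for nuclear systems in terms of sums of Hankel singular values \cite{GCP}. These sums can be infinite for systems of arbitrarily small BIBO norm, so they give no comparison between $E$ and $V$.\\

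We shall show that the expectation is wrong for every $p\ne2$, and find the exact exponent of the loss. Put
\[
\theta_p=\Bigl|\frac12-\frac1p\Bigr|,
\]
and let $\Lambda_p(n,m)$ be the least constant such that $E_m^p(h)\le\Lambda_p(n,m)V_n^p(h)$ for all $h\in L^1(0,\infty)$. Our main result, Corollary~\ref{cor:main}, is that
\begin{equation}\label{eq:main}
\Lambda_p(n,m)=n^{\theta_p+o(1)}\qquad\hbox{when}\quad 300n\le m\le n^{1+o(1)}.
\end{equation}
The hardest case of the upper bound is that of the BIBO norm, for which Theorem~\ref{thm:bibo} gives
\[
E_m^\infty(h)\le C\Bigl(1+n\sqrt{\frac{\log 2n}{m}}\Bigr)V_n^\infty(h)\qquad(m\ge300n).
\]
The lower bound, Theorem~\ref{thm:lower}, shows more than \eqref{eq:main}: for $p\neq2$ a periodic model can be better than every time-invariant one by a power of $n$ in the error and, simultaneously, by a power of $n$ in the number of states.

Our starting point is the paper of Abusaksaka and Partington \cite{AP}, which relates BIBO stability, diffusive representations and Hankel operators with general weights. In Section~2 we show that averaging turns an $n$-state model into a diffusive system whose measure has size $O(n)$. For the BIBO norm we then use weighted Hankel operators, with weights that record how the error is distributed among time scales. The examples in Section~3 depend on the non-rigidity of Fourier matrices, which was discovered by Alman and Williams \cite{AW} and Dvir and Liu \cite{DL}, and was recently established for the trigonometric system in $L^p$, $1\le p<2$, by Sinai \cite{Sinai} and Malykhin \cite{Mal}.

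Throughout, $n\ge1$, and $C$, $c$ denote positive absolute constants which may change from line to line.

\section{Time-varying models and weighted Hankel operators}

\subsection{Diffusive representations}

For a weight $w\ge0$, let $\Gamma_{h,w}$ be the operator on $L^2(0,\infty)$ with kernel $w(t)h(t+s)w(s)$, and let $\Gamma_h=\Gamma_{h,1}$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\dots$, and their sum by $\|\cdot\|_\nuc$. If $h\in L^1$, then $\Gamma_h$ is compact and $\|\Gamma_h\|\le\|h\|_{(2)}\le\|h\|_1$. If $r\in\GR_m$, then $\rank\Gamma_r\le m$. The theorem of Adamyan, Arov and Krein \cite{AAK,Peller} says that, for $h\in L^1$ and $m\ge0$,
\begin{equation}\label{eq:aak}
\min_{r\in\GR_m}\|\Gamma_{h-r}\|=\sigma_{m+1}(\Gamma_h).
\end{equation}

Following \cite{AP}, we consider diffusive impulse responses
\begin{equation}\label{eq:diff}
a(t)=\int_{\CC_-}e^{zt}\,d\mu(z),
\end{equation}
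where $\CC_-$ is the open left half-plane. Let $\|a\|_\GD$ be the infimum of $\int d|\mu|(z)/|\re z|$ over all such representations. Then
\begin{equation}\label{eq:D}
\|a\|_1\le\|a\|_\GD,\quad
\|\Gamma_a\|_\nuc\le\tfrac12\|a\|_\GD,\quad
\sup_{x\ge0}\int_\RR|(\GL a)'(x+iy)|\,dy\le\pi\|a\|_\GD .
\end{equation}
Each inequality follows by integration from the case $a(t)=e^{zt}$; the first two are in \cite{AP}.

The converse of the second inequality is due to Coifman and Rochberg \cite{CR}. We need a version for kernels that are not Hankel, and so we use a weighted averaging projection of the kind studied in \cite[Chap.~6]{Peller}, namely
\[
(\GP W)(u)=\frac6{u^3}\int_0^u t(u-t)\,W(t,u-t)\,dt\qquad(u>0).
\]
This map preserves positivity, and it takes the kernel $a(t+s)$ to $a$.

\begin{lem}\label{lem:proj}
If $W$ is a nuclear operator on $L^2(0,\infty)$, then $\|\GP W\|_\GD\le6\|W\|_\nuc$. In particular $\|a\|_\GD\le6\|\Gamma_a\|_\nuc$.
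\end{lem}

\begin{proof}
By the Schmidt expansion it is enough to take $W(t,s)=\phi(t)\psi(s)$. Let $F$ and $G$ be the Laplace transforms of $f(t)=t\phi(t)$ and $g(t)=t\psi(t)$. We have $\GP W(u)=6u^{-3}(f*g)(u)$ and $u^{-3}=4\int_0^\infty x^2e^{-2xu}\,dx$. Fourier inversion, applied to $e^{-xu}(f*g)(u)$, gives
\[
\GP W(u)=\frac{12}\pi\int_0^\infty\!\!\int_\RR x^2F(x+iy)G(x+iy)\,e^{(-x+iy)u}\,dy\,dx.
\]
By Plancherel's theorem $\iint x|F(x+iy)|^2\,dy\,dx=\frac\pi2\|\phi\|_2^2$, and likewise for $G$. The Cauchy--Schwarz inequality now gives $\|\GP W\|_\GD\le6\|\phi\|_2\|\psi\|_2$.
\end{proof}

\subsection{Averaging}

An error operator that is small on $L^p$ need not be small on $L^2$, but it becomes so when a small set of times is deleted. The next lemma shows that random deletions have little effect on singular values.

\begin{lem}\label{lem:random}
Let $P,Q$ be random orthogonal projections on a separable Hilbert space, with $\EE(I-P)\le I/256$ and $\EE(I-Q)\le I/256$, and let $S$ be a compact operator.\\
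(i) We have $\|S-\EE PSQ\|\le\frac18\|S\|$. If $S$ is nuclear, the same holds in the nuclear norm.\\
(ii) If $\sigma_{n+1}(PSQ)\le\lambda$ almost surely, then $\sigma_{2n+1}(S)\le8\lambda$.
\end{lem}

\begin{proof}
(i) For unit vectors $u,v$ we have
\[
\EE\,\|u\otimes v-Pu\otimes Qv\|_\nuc\le\EE\|(I-P)u\|+\EE\|(I-Q)v\|\le\tfrac18 .
\]
This gives the assertion for the nuclear norm, and pairing with $S$ gives it for the operator norm.

(ii) Put $\sigma=\sigma_{2n+1}(S)$, and let $S_j$ be the sum of the first $j$ terms of the Schmidt expansion of $S$. The operator $S'=S-S_{2n}$ has norm $\sigma$, and $\sigma_{3n+1}(PS'Q)\le\lambda$. So the sum of the first $24n$ singular values of $PS'Q$ is at most $3n\sigma+24n\lambda$. This sum is a norm, and hence $\sigma_{24n}(\EE PS'Q)\le\sigma/8+\lambda$. By (i), the operator $S''=S_{26n}$ satisfies
\[
\|S-S''\|\le\sigma_{24n}(S')\le\sigma/4+\lambda .
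\]

Let $\Pi,\Pi'$ be the projections onto the ranges of $S''$ and its adjoint. The traces of $\Pi(I-P)\Pi$ and $\Pi'(I-Q)\Pi'$ have expected sum at most $52n/256<n/2$. So we may fix an outcome for which $\sigma_{n+1}(PSQ)\le\lambda$ and these two operators have, together, at most $n$ eigenvalues greater than $1/2$. Removing the corresponding eigenvectors leaves projections $\Pi_0\le\Pi$ and $\Pi_0'\le\Pi'$.

Put $U=(\Pi P\Pi)^{-1}\Pi_0P$, the inverse being taken on the range of $\Pi_0$. Then $UP\Pi=\Pi_0$ and $UU^*\le2I$. Similarly $\Pi'QU'=\Pi_0'$ for some $U'$ with $\|U'\|\le\sqrt2$. Thus $UPS''QU'=\Pi_0S''\Pi'_0$, which differs from $S''$ by an operator of rank at most $n$. Consequently
\[
\sigma=\sigma_{2n+1}(S'')\le2\sigma_{n+1}(PS''Q)\le2(2\lambda+\sigma/4),
\]
and $\sigma\le8\lambda$.
\end{proof}

The following result takes the place of the usual averaging argument when the number of states is restricted.

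\begin{prop}\label{prop:average}
Let $2\le p\le\infty$ and $h\in L^1(0,\infty)$, and suppose that $V_n^p(h)<1$. Then $h=r+a+g$, where
\[
r\in\GR_{2n},\qquad\|a\|_\GD\le C_0n,\qquad\|g\|_{(p)}\le2,
\]
and $C_0$ is an absolute constant.
\end{prop}

\begin{proof}
Given $L$, choose an $n$-state model $K$ such that $\Delta=T_h-K$ has norm at most $1$ on $L^p(0,L)$. With respect to the probability measure $d\nu=dt/L$, the operator $\Delta$ is a contraction from $L^\infty$ to $L^2$, so $\Delta^*$ is a contraction from $L^2$ to $L^1$.

The little Grothendieck theorem (see \cite{PisierGT}) states that, for every contraction $W$ from a Hilbert space into $L^1(\nu)$, there is a probability density $\psi$ with $\int|Wv|^2\psi^{-1}\,d\nu\le2\|v\|^2$ for all $v$. Apply this to $\Delta^*$, and let $Y=\{t\in(0,L):\psi(t)\le512\}$. Then
\begin{equation}\label{eq:Y}
|(0,L)\setminus Y|\le L/512,\qquad\|\Delta\one_Y\|_{L^2(0,L)\to L^2(0,L)}\le32 .
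\end{equation}

Let $S$ be the compression of $\Gamma_h$ to $L^2(0,L/4)$. Choose $t_0$ uniformly in $(L/4,3L/4)$, and let $Q$ be multiplication by $s\mapsto\one_Y(t_0-s)$. Then $\EE(I-Q)\le I/256$. In the identity
\[
h(t+s)=K(t_0+t,t_0-s)+\Delta(t_0+t,t_0-s),
\]
the first term on the right has rank at most $n$, so $\sigma_{n+1}(SQ)\le32$. Lemma~\ref{lem:random} gives $\sigma_{2n+1}(S)\le256$. Letting $L\to\infty$ and using \eqref{eq:aak}, we obtain $r\in\GR_{2n}$ with $\|\Gamma_{h-r}\|\le256$.

Now return to a large value of $L$. The model $K'=K-T_r$ has $3n$ states. Extend the kernels $K'$ and $\Delta$ by zero outside $\{0<\tau<t<L\}$, and define
\[
a(u)=\frac1{|Y|}\int_YK'(\tau+u,\tau)\,d\tau,\qquad
g_0(u)=\frac1{|Y|}\int_Y\Delta(\tau+u,\tau)\,d\tau .
\]
Then $a+g_0=(h-r)\phi$, where $\max(0,1-2u/L)\le\phi(u)\le1$. So $\|h-r-a-g_0\|_1\le1/2$ if $L$ is large enough. Next,
\[
a(t+s)=\frac1{|Y|}\int_0^LK'(t_0+t,t_0-s)\one_Y(t_0-s)\,dt_0 .
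\]
For each $t_0$ the integrand is the kernel of an operator of rank at most $3n$, whose norm is at most $256+32$ by \eqref{eq:Y}. Hence $\|\Gamma_a\|_\nuc\le Cn$, and Lemma~\ref{lem:proj} gives $\|a\|_\GD\le C_0n$.

Finally, for bounded compactly supported functions $u,v$ on $\RR$,
\begin{align*}
\Bigl|\int_\RR(g_0*u)v\Bigr|
&=\frac1{|Y|}\Bigl|\int_\RR\iint\Delta(t,\tau)\one_Y(\tau)u(\tau+x)v(t+x)\,d\tau\,dt\,dx\Bigr|\\
&\le\frac1{|Y|}\int_\RR\|u\|_{L^p(x,x+L)}\|v\|_{L^{p'}(x,x+L)}\,dx
\le\frac L{|Y|}\|u\|_p\|v\|_{p'} .
\end{align*}
Thus $g=h-r-a$ satisfies $\|g\|_{(p)}\le512/511+1/2<2$.
\end{proof}

For $1<p<\infty$ we can finish with the help of two known theorems. The first is due to Pekarskii \cite{Pek}: if $F$ is analytic in the unit disc and $F'\in H^1$, then for each $j\ge1$ there is a rational function $G$ of degree at most $j$, with poles outside the closed disc, such that $\|F-G\|_\infty\le C\|F'\|_{H^1}/j$. The second is due to Coifman, Rubio de Francia and Semmes \cite{CRS}: if $1<p<\infty$ and $\theta_p<1/q\le1/2$, then a bounded function on $\RR$ of finite $q$-variation is a Fourier multiplier of $L^p(\RR)$, with norm at most $C_{p,q}$ times the sum of its supremum norm and its $q$-variation.

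\begin{thm}\label{thm:Lp}
Let $1<p<\infty$ and $\theta_p<\theta\le1/2$. For all $h\in L^1(0,\infty)$ and $m\ge4n$,
\[
E_m^p(h)\le C_{p,\theta}\,\bigl(1+n\,m^{\theta-1}\bigr)V_n^p(h).
\]
For $p=2$ one may also take $\theta=0$.
\end{thm}

\begin{proof}
By \eqref{eq:dual} and homogeneity, it is enough to bound $E_m^p(h)$ when $p\ge2$ and $V_n^p(h)<1$. Write $h=r+a+g$ as in Proposition~\ref{prop:average}, and let $j=m-2n\ge m/2$.

The $H^1$ norm of a derivative is invariant under the Cayley transform. So by \eqref{eq:D} and Pekarskii's theorem, $F=\GL a$ lies within $Cn/j$ of a stable proper rational function $G$ of degree at most $j-1$. For $M>0$ we have
\[
\Bigl\|F-\frac M{s+M}G\Bigr\|_\infty\le\|F-G\|_\infty+\Bigl\|\frac s{s+M}F\Bigr\|_\infty,
\]
and the last term tends to $0$ as $M\to\infty$. Hence there is a $\rho\in\GR_j$ with $\|a-\rho\|_{(2)}\le Cn/j$. This settles the case $p=2$.

The first $j$ singular values of $\Gamma_{a-\rho}$ are at most $Cn/j$, and $\sigma_{j+i}(\Gamma_{a-\rho})\le\sigma_i(\Gamma_a)$. Therefore $\|\Gamma_{a-\rho}\|_\nuc\le Cn$. By Lemma~\ref{lem:proj} and \eqref{eq:D}, the total variation of $\GL(a-\rho)$ on the imaginary axis is at most $Cn$. Its $(1/\theta)$-variation is then at most $C(n/j)^{1-\theta}n^\theta$, and the multiplier theorem gives $\|a-\rho\|_{(p)}\le C_{p,\theta}\,nj^{\theta-1}$. The required approximant is $r+\rho$.
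\end{proof}

\subsection{The BIBO norm}

The last step has no analogue for $p=\infty$. For instance, if $R$ is large, the diffusive system $\sum_{k=1}^nR^ke^{-R^kt}$ has Hankel norm close to $1/2$ and nuclear norm $n/2$, yet its BIBO norm is $n$ rather than $\sqrt n$. We must therefore separate the time scales and approximate each to its own accuracy, while sharing $O(n)$ states among all of them. We begin with a two-sided version of the deletion argument.

\begin{lem}\label{lem:trim}
Let $\Omega$ be a finite disjoint union of half-lines, and $S$ a compact integral operator on $L^2(\Omega)$. Suppose that $B$ is a random operator of rank at most $n$, with jointly measurable kernel, such that
\[
\EE|S(x,y)-B(x,y)|\le\mathbf b(x,y)\quad\hbox{a.e.},
\]
where $\mathbf b$ is a symmetric kernel defining an operator of norm at most $1$. Then:\\
(i) $\sigma_{2n+1}(S)\le2^{12}$;\\
(ii) there is an operator $W$ with $\|W\|_\nuc\le Cn(1+\|S\|)$ and $|S(x,y)-W(x,y)|\le2\mathbf b(x,y)$ a.e.
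\end{lem}

\begin{proof}
Take a strictly positive $\psi_0\in L^2(\Omega)$ and put $\psi=\sum_{j\ge0}2^{-j}\mathbf b^j\psi_0$, so that $\mathbf b\psi\le2\psi$. Define the random set
\[
X=\Bigl\{x:\int_\Omega|S(x,y)-B(x,y)|\,\psi(y)\,dy\le512\,\psi(x)\Bigr\},
\]
and define $Y$ in the same way from the transposed kernel. By Markov's inequality, the multiplication operators $P=\one_X$ and $Q=\one_Y$ satisfy the hypotheses of Lemma~\ref{lem:random}. Schur's test gives $\|P(S-B)Q\|\le512$, and (i) follows.

For (ii), note that $W_0=\EE PBQ$ has nuclear norm at most $n(\|S\|+512)$. By Lemma~\ref{lem:random}(i) and a Neumann series, there is a $W$ with $\EE PWQ=W_0$ and $\|W\|_\nuc\le\frac87\|W_0\|_\nuc$. The identity $\EE P(S-W)Q=\EE P(S-B)Q$ gives
\[
\PP(x\in X,\ y\in Y)\,|S(x,y)-W(x,y)|\le\mathbf b(x,y),
\]
and the probability here is at least $1/2$.
\end{proof}

To separate the scales we use differences of two exponentials, since multiplication by such a function at most doubles the McMillan degree. For $R\ge4$ and $k\in\ZZ$ let
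\[
\chi_k(t)=e^{-t/R^{k+1}}-e^{-t/R^k}=\int_{R^{-k-1}}^{R^{-k}}te^{-yt}\,dy,
\]
so that $\chi_k\ge0$ and $\sum_k\chi_k=1$. Given a diffusive $a$, we write
\[
a_k(t)=(\chi_{k-1}+\chi_k+\chi_{k+1})(t)\,a(t)=\bigl(e^{-t/R^{k+2}}-e^{-t/R^{k-1}}\bigr)a(t),
\]
and
\[
J_k=[R^{k-2},R^{k+3}],\qquad Z_k=\Gamma_{a_k}-\one_{J_k}\Gamma_{a_k}\one_{J_k}.
\]

\begin{lem}\label{lem:cutoff}
We have
\[
\Bigl\|a-\sum_{k\in\ZZ}\chi_ka_k\Bigr\|_1\le\frac2R\|a\|_1
\qquad\hbox{and}\qquad
\sum_{k\in\ZZ}\|Z_k\|_\nuc\le\frac C{\sqrt R}\|a\|_\GD .
\]
\end{lem}

\begin{proof}
The first inequality holds because
\[
\sum_{|k-l|\ge2}\chi_k(t)\chi_l(t)\le2\int_0^\infty\!\!\int_{Ry}^\infty t^2e^{-(y+y')t}\,dy'\,dy=\frac2{R+1}.
\]
For the second, take a representation \eqref{eq:diff}. With $\phi_i(t)=t^ie^{(z-y)t}$ for $i=0,1$, we have
\[
a_k(t+s)=\int_{\CC_-}\int_{R^{-k-2}}^{R^{-k+1}}\bigl(\phi_1(t)\phi_0(s)+\phi_0(t)\phi_1(s)\bigr)\,dy\,d\mu(z).
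\]
Put $x=|\re z|$ and $v=x+y$, so that $\|\phi_0\|_2\|\phi_1\|_2\le v^{-2}$. The probability density $|\phi_i|^2/\|\phi_i\|_2^2$ is bounded by $2v$ and has mean at most $2/v$. In the range of integration $J_k$ contains $[1/(Ry),R/y]$, so the mass of this density outside $J_k$ is at most
\[
\frac{2v}{Ry}+\frac{2y}{Rv}\le\frac{4v}{Ry}.
\]
Restricting the integrand to $J_k\times J_k$ therefore changes it by at most $Cv^{-3/2}(Ry)^{-1/2}$ in nuclear norm. Almost every $y$ occurs for three values of $k$, and $\int_0^\infty(x+y)^{-3/2}y^{-1/2}\,dy=2/x$. The result follows.
\end{proof}

The next proposition is the main step. Its bounds do not depend on the number of scales involved.

\begin{prop}\label{prop:scales}
Suppose that $\|a\|_\GD\le C_0n$ and $V_{3n}^\infty(a)<3$. Let $R=4n^2$, and let $\mathcal I\subset\ZZ$ be finite and non-empty. Then for $k\in\mathcal I$ there are numbers $\lambda_k>0$, integers $n_k\ge0$, and functions $r_k\in\GR_{n_k}$ and $u_k$, such that
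\[
\sum_k\lambda_k\le C,\qquad\sum_kn_k\le144n,\qquad\sum_k\|u_k\|_\GD\le Cn,
\]
and
\[
\|a_k-r_k-\lambda_ku_k\|_1\le6\lambda_k\qquad(k\in\mathcal I).
\]
\end{prop}

\begin{proof}
\emph{Step 1: a random cut.} Let $\ell=\max_{k\in\mathcal I}R^{k+4}$. Choose a $3n$-state model $K$ such that $\Delta=T_a-K$ has norm at most $3$ on $L^\infty(0,3\ell)$; thus $\int_0^t|\Delta(t,\tau)|\,d\tau\le3$ for almost all $t<3\ell$. Take $t_0$ uniformly distributed in $(\ell,2\ell)$. The random kernel $A(t,s)=K(t_0+t,t_0-s)$ on $(0,\ell)^2$ has rank at most $3n$, and
\begin{equation}\label{eq:cut}
\EE|a(t+s)-A(t,s)|\le b(t+s),\qquad\hbox{where}\quad b(u)=\frac1\ell\int_u^{3\ell}|\Delta(x,x-u)|\,dx .
\end{equation}
With $b(u)=0$ for $u>3\ell$, we have $\|b\|_1\le9$.

\emph{Step 2: decoupling the scales.} We work on $\Omega=\mathcal I\times(0,\infty)$, writing kernels as block matrices. Let $\xi_k$ be uniformly distributed in $(0,R^{k-2}/2)$, these variables being independent of each other and of $t_0$. For $k\equiv l\pmod{12}$, $t\in J_k$ and $s\in J_l$, put
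\[
B_{kl}(t,s)=\Bigl(e^{-t/R^{k+2}}e^{-s/R^{l+2}}-e^{-t/R^{k-1}}e^{-s/R^{l-1}}\Bigr)A(t+\xi_k,s-\xi_l).
\]
In all other cases put $B_{kl}(t,s)=0$. Each residue class contributes rank at most $6n$, so the operator $(B_{kl})$ has rank at most $72n$.

The factor in brackets lies in $[0,1]$. For $k=l$ it is the factor defining $a_k$, evaluated at $t+s$, and the two shifts cancel in the sum of the arguments of $A$. So \eqref{eq:cut} gives
\[
\EE|a_k(t+s)-B_{kk}(t,s)|\le b(t+s)=:b_{kk}(t,s)\qquad(t,s\in J_k).
\]
Let $J_k^*=[R^{k-3},R^{k+4}]$. The kernel $b_{kk}$ on $J_k\times J_k$ has operator norm at most $\beta_{kk}=\int_{J_k^*}b$.

Now suppose that $k\ne l$ and $k\equiv l\pmod{12}$, and let $j=\max(k,l)$. For $(t,s)\in J_k\times J_l$ the point $t+s+\xi_k-\xi_l$ lies in $J_j^*$. Averaging first over $t_0$ and then over $\xi_j$, we obtain
\[
\EE|B_{kl}(t,s)|\le\EE\,(|a|+b)(t+s+\xi_k-\xi_l)\le2R^{2-j}\int_{J_j^*}(|a|+b)=:b_{kl}(t,s).
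\]
This constant kernel on $J_k\times J_l$ has norm at most
\[
\beta_{kl}=2R^{5-|k-l|/2}\int_{J_j^*}(|a|+b).
\]
Set $b_{kl}$ and $\beta_{kl}$ equal to zero wherever they have not been defined. The intervals $J_j^*$ have bounded overlap, and $|k-l|$ is a positive multiple of $12$ in the off-diagonal terms. Hence
\begin{equation}\label{eq:beta}
\sum_{k,l}\beta_{kl}\le C\|b\|_1+CR^{-1}(\|a\|_1+\|b\|_1)\le C .
\end{equation}

\emph{Step 3: the weights.} Define
\[
\lambda_k=2^{-|k|}+\|Z_k\|_\nuc+\sum_l\beta_{kl},\qquad w_k=\lambda_k^{-1/2}\one_{J_k}.
\]
Then $\sum_k\lambda_k\le C$, by \eqref{eq:beta} and Lemma~\ref{lem:cutoff}. Consider the operators on $L^2(\Omega)$ given by
\[
S=\bigoplus_k\Gamma_{a_k,w_k},\qquad
B=\Bigl(\frac{B_{kl}}{\sqrt{\lambda_k\lambda_l}}\Bigr),\qquad
\mathbf b=\Bigl(\frac{b_{kl}}{\sqrt{\lambda_k\lambda_l}}\Bigr).
\]
The kernel $\mathbf b$ is symmetric, and $\EE|S-B|\le\mathbf b$ by Step~2. Schur's test with the vector $(\sqrt{\lambda_k})$ shows that the matrix $(\beta_{kl}/\sqrt{\lambda_k\lambda_l})$ has norm at most $1$, so $\|\mathbf b\|\le1$. Lemma~\ref{lem:trim}(i) gives $\sigma_{144n+1}(S)\le2^{12}$.

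Since $\|Z_k\|\le\lambda_k$, the operator $\bigoplus_k\lambda_k^{-1}\Gamma_{a_k}$ is within distance $1$ of $S$. Put $C_1=2^{12}+1$, and let $n_k$ be the number of singular values of $\Gamma_{a_k}$ that exceed $C_1\lambda_k$. Then $\sum_kn_k\le144n$. By \eqref{eq:aak} there are $r_k\in\GR_{n_k}$ with $\|\Gamma_{a_k-r_k}\|\le C_1\lambda_k$.

\emph{Step 4: the remainder.} Let $F=\bigoplus_k\lambda_k^{-1}\Gamma_{r_k}$. Then $\|S-F\|\le C_1+1$ and $\rank(B-F)\le216n$. Apply Lemma~\ref{lem:trim}(ii) to $S-F$ and $B-F$, with the same $\mathbf b$. The diagonal blocks $W_k$ of the resulting operator $W$ satisfy $\sum_k\|W_k\|_\nuc\le\|W\|_\nuc\le Cn$, and
\[
\bigl|(a_k-r_k)(t+s)-Z_k(t,s)-\lambda_kW_k(t,s)\bigr|\le2\,(b\one_{J_k^*})(t+s)
\]
for almost all $t,s>0$. Put $u_k=\GP W_k$, so that $\sum_k\|u_k\|_\GD\le Cn$ by Lemma~\ref{lem:proj}. Applying $\GP$ to the last inequality, and using Lemma~\ref{lem:proj} and \eqref{eq:D} for $\GP Z_k$, we find that
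\[
\|a_k-r_k-\lambda_ku_k\|_1\le2\beta_{kk}+6\|Z_k\|_\nuc\le6\lambda_k .\qedhere
\]
\end{proof}

It remains to discretize the measures of the systems $u_k$. We do this for all $k$ at once, by Maurey's sampling method \cite{PisierM}.

\begin{thm}\label{thm:bibo}
Let $p=1$ or $p=\infty$. For all $h\in L^1(0,\infty)$ and $m\ge300n$,
\[
E_m^p(h)\le C\Bigl(1+n\sqrt{\frac{\log2n}m}\Bigr)V_n^p(h).
\]
In particular $E_{300n}^p(h)\le C\sqrt{n\log2n}\;V_n^p(h)$, and $E_m^p(h)\le CV_n^p(h)$ whenever $m\ge\max(300n,\,n^2\log2n)$.
\end{thm}

\begin{proof}
As before, it is enough to treat the case $p=\infty$ and $V_n^\infty(h)<1$. Write $h=r+a+g$ as in Proposition~\ref{prop:average}. Then $V_{3n}^\infty(a)\le V_n^\infty(h)+\|g\|_1<3$. Let $R=4n^2$. By Lemma~\ref{lem:cutoff} there is a finite set $\mathcal I$ with $\|a-\sum_{k\in\mathcal I}\chi_ka_k\|_1\le C$, and we apply Proposition~\ref{prop:scales} to this set.

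In the Hilbert space $\mathcal H=\bigoplus_{k\in\mathcal I}L^2(0,\infty;t\,dt)$, call a vector an atom if one coordinate is $\omega|\re z|e^{zt}$, with $|\omega|=1$ and $z\in\CC_-$, and the others are zero. Every atom has norm $1/2$. Since $\sum_k\|u_k\|_\GD\le Cn$, the vector $u=(u_k)$ is $M$ times the expectation of a random atom, for some $M\le Cn$. The average of $j$ independent copies of this atom has variance at most $1/(4j)$. So there is a linear combination $v=(v_k)$ of $j$ atoms with $\|u-v\|_{\mathcal H}\le Cn/\sqrt j$.

Since $\int_0^\infty\chi_k^2\,dt/t\le\int_0^\infty\chi_k\,dt/t=\log R$, the Cauchy--Schwarz inequality gives
\[
\sum_k\lambda_k\|\chi_k(u_k-v_k)\|_1\le\sqrt{\log R}\,\Bigl(\sum_k\lambda_k^2\Bigr)^{1/2}\|u-v\|_{\mathcal H}\le Cn\sqrt{\frac{\log2n}j}.
\]
The function $\rho=r+\sum_{k\in\mathcal I}\chi_k(r_k+\lambda_kv_k)$ has degree at most $2n+2(144n+j)$, and
\begin{align*}
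\|h-\rho\|_1&\le\|g\|_1+\Bigl\|a-\sum_{k\in\mathcal I}\chi_ka_k\Bigr\|_1+6\sum_k\lambda_k+\sum_k\lambda_k\|\chi_k(u_k-v_k)\|_1\\
&\le C+Cn\sqrt{\frac{\log2n}j}.
\end{align*}
Take $j=\lfloor(m-290n)/2\rfloor$, which is at least $m/120$.
\end{proof}

\section{Periodic models}

We now show that the exponents found above cannot be improved. The examples are banks of equally damped resonators,
\begin{equation}\label{eq:bank}
h(t)=e^{-t}f(t),\qquad f(t)=\sum_{j=1}^{N-1}\eps_j\cos2\pi jt,\qquad\eps_j=\pm1 .
\end{equation}
These are real diffusive systems of degree $2N-2$.

\subsection{Approximation of harmonics}

Write $e_j(t)=e^{2\pi ijt}$. Malykhin \cite{Mal} has shown that $N$ consecutive harmonics can be approximated in $L^1$, with an error that is a negative power of $N$, from a space whose dimension is a smaller power of $N$. He also gives consequences for circulant matrices and for bilinear approximation. The following statement is a form of that result in which rows and columns are controlled together. We claim no novelty for it, and include a proof in order to have exactly the form required. The use of interpolation on a concentrated range of values goes back to \cite{AW}, and the use of moduli with many prime factors to \cite{DL}.

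\begin{prop}\label{prop:harm}
For each $\eta\in(0,1/2]$ there is an integer $q\ge4$ with the following property. If $d\ge1$ and $N=q^d$, then there are trigonometric polynomials $s_0,\dots,s_{N-1}$ of period $1$ such that the functions $e_j-s_j$ span a space of dimension at most $2^{-d}N$, and
\[
\sup_t\sum_{j=0}^{N-1}|s_j(t)|\le N^{1/2+3\eta},\qquad\max_j\int_0^1|s_j(t)|\,dt\le N^{-1/2+3\eta}.
\]
\end{prop}

\begin{proof}
For a matrix $M$ let $\|M\|_*$ be the largest $\ell^1$ norm of a row or column; this norm is submultiplicative. Let $q=p_1\cdots p_k$ be the product of the first $k$ primes, and let $F=(e^{2\pi iab/q})_{0\le a,b<q}$. By the Chinese remainder theorem, after reordering rows and columns we have $q^{-1/2}F=U_1\otimes\dots\otimes U_k$, where $U_l$ is the unitary Fourier matrix of order $p_l$.

Since $U_l^4=I$, we may write $U_l=\exp(\pi iH_l/2)$, where $H_l$ is Hermitian with eigenvalues in $\{0,1,2,3\}$. In particular $\|H_l\|_*\le3\sqrt{p_l}$. Thus
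\[
q^{-1/2}F=\exp(\pi iH/2),\qquad H=\sum_{l=1}^kI\otimes\dots\otimes H_l\otimes\dots\otimes I .
\]
A uniformly chosen eigenvalue of $H$ is a sum of $k$ independent variables with values in $\{0,1,2,3\}$. By Chebyshev's inequality, all but $3k^{-1/3}q$ of the eigenvalues lie in a set of integers $\{\alpha,\dots,\alpha+\nu\}\subset[0,3k]$ with $\nu\le2k^{2/3}$. On this set $i^x$ agrees with the polynomial
\[
Q(x)=i^\alpha\sum_{j=0}^\nu(i-1)^j\binom{x-\alpha}j .
\]
Let $M=q^{1/2}Q(H)$, with the original order of rows and columns restored. We have $\|H-xI\|_*\le6k\sqrt{p_k}$ for $0\le x\le3k$. Also $\log p_k=O(\log k)$ and $q\ge2^k$. Hence, as $k\to\infty$,
\[
\rank(F-M)\le3k^{-1/3}q,\qquad\|M\|_*\le q^{1/2}e\,(9k\sqrt{p_k})^\nu=q^{1/2+o(1)} .
\]

The Dirichlet kernel $D=q^{-1}\sum_{a=0}^{q-1}e_a$ satisfies $e_a(t)=\sum_bF_{ab}D(t-b/q)$ and $\sum_b|D(t-b/q)|\le C\log q$. For $0\le a<q$ put
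\[
\phi_a^0(t)=\sum_{b=0}^{q-1}M_{ab}D(t-b/q),\qquad\phi_a^1=e_a-\phi_a^0 .
\]
We can now fix $k$ so large that $q^\eta\ge4$, the functions $\phi_a^1$ span a space of dimension at most $4^{-1/\eta}q$, and
\begin{equation}\label{eq:base}
\sup_t\sum_{a=0}^{q-1}|\phi_a^\kappa(t)|\le M_\kappa,\qquad
\sup_{a,t}\sum_{b=0}^{q-1}|\phi_a^\kappa(t+b/q)|\le M_\kappa\qquad(\kappa=0,1),
\end{equation}
where $M_0=q^{1/2+\eta}$ and $M_1=2q$.

If $j=\sum_{l=0}^{d-1}j_lq^l$ in base $q$, then
\[
e_j(t)=\prod_{l=0}^{d-1}e_{j_l}(q^lt)=\sum_{\kappa\in\{0,1\}^d}\ \prod_{l=0}^{d-1}\phi_{j_l}^{\kappa_l}(q^lt).
\]
Let $s_j$ be the sum of the terms with $\sum_l\kappa_l\le\eta d$. For each remaining $\kappa$ the products span, as $j$ varies, a space of dimension at most $4^{-d}N$. This gives the dimension bound.

By \eqref{eq:base},
\[
\sum_j|s_j(t)|\le2^dM_1^{\eta d}M_0^d\le4^dq^{(1/2+2\eta)d}\le N^{1/2+3\eta}.
\]
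Finally, if $g\ge0$ has period $1$, then averaging over translations by multiples of $1/q$ shows that
\[
\int_0^1|\phi_a^\kappa(t)|\,g(qt)\,dt\le\frac{M_\kappa}q\int_0^1g(t)\,dt.
\]
Using this $d$ times on each product gives $\int_0^1|s_j|\le N^{-1}2^dM_1^{\eta d}M_0^d\le N^{-1/2+3\eta}$.
\end{proof}

\subsection{Comparison with time-invariant models}

Most of the systems \eqref{eq:bank} have no good time-invariant approximation of much lower degree, wherever its poles are placed. We prove this by counting sign patterns. Warren's theorem \cite{Warren}, in the form given in \cite[Thm.~6.2.1]{Mat}, says that $M$ real polynomials of degree at most $D$ in $v$ variables, with $M\ge v\ge2$, produce at most $(50DM/v)^v$ sign vectors in $\{-1,0,1\}^M$.

\begin{lem}\label{lem:lti}
There is a constant $c>0$ such that, for all but a proportion $O(1/N)$ of the choices of signs in \eqref{eq:bank},
\[
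E_m^p(h)\ge cN^{\theta_p}\qquad\hbox{for all }1\le p\le\infty\hbox{ and }m\le cN/\log N .
\]
\end{lem}

\begin{proof}
We may suppose that $N$ is large, that $m=\lfloor cN/\log N\rfloor$ and, by \eqref{eq:dual}, that $p\le2$. Let $\tau=1/(2N)$, and use the input $u(t)=e^{-t}\one_{(0,\tau)}(t)$. For $t\ge1$ we have $T_hu(t)=\tau e^{-t}\Phi(t)$, where
\[
\Phi(t)=\sum_{j=1}^{N-1}\eps_jv_j(t),\qquad v_j(t)=\frac{\sin\pi j\tau}{\pi j\tau}\cos2\pi j(t-\tau/2).
\]
The amplitudes of the $v_j$ lie in $[2/\pi,1]$.

For $r\in\GR_m$ write $\re T_ru(t)=\tau e^{-t}\Psi(t)$. On $[1,\infty)$ the function $\Psi$ is the free response of a real system with $2m$ states. So for $0\le x<\tau$ its values at the points $t_i=1+x+i\tau$, $0\le i<2N$, satisfy a monic real recurrence of order $2m$. The first $2N$ terms of such a sequence are polynomials of degree at most $2N$ in the $4m$ coefficients and initial values. The set $\Sigma$ of all their possible sign vectors therefore satisfies $\log|\Sigma|\le Cm\log N$.

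For real numbers $\alpha,\beta$ we have $2|\alpha-\beta|\ge|\alpha|-\alpha\sgn\beta$. Hence, for every $r\in\GR_m$,
\[
2\int_1^2|\Phi-\Psi|\ge X_1-X_2,
\]
where
\[
X_1=\int_1^2|\Phi|,\qquad X_2=\int_0^\tau\max_{\omega\in\Sigma}\sum_{i=0}^{2N-1}\omega_i\Phi(t_i)\,dx .
\]

Choose the signs independently at random. Khinchin's inequality gives
\[
\EE|\Phi(t)|\ge2^{-1/2}\Bigl(\sum_jv_j(t)^2\Bigr)^{1/2}\ge(2N)^{-1/2}\sum_jv_j(t)^2,
\]
so $\EE X_1\ge c_1\sqrt N$ for an absolute constant $c_1>0$. For fixed $x$ the vectors $(v_j(t_i))_i$ are orthogonal, with squared norms at most $N$. By Bessel's inequality each $\sum_i\omega_i\Phi(t_i)$ is a Rademacher sum of variance at most $2N^2$. The usual bound for the maximum of subgaussian variables gives
\[
\EE X_2\le\tau\sqrt{2N^2}\sqrt{2\log|\Sigma|}=\sqrt{\log|\Sigma|}\le\tfrac12c_1\sqrt N,
\]
provided that $c$ is small enough.

Both $X_1$ and $X_2$ are convex $1$-Lipschitz functions of $(\eps_j)\in\RR^{N-1}$, so their variances are at most $4$ by the convex Poincar\'e inequality \cite[Chap.~3]{BLM}. Thus $X_1-X_2\ge c_1\sqrt N/4$ with probability $1-O(1/N)$. For such signs and every $r\in\GR_m$,
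\[
\|h-r\|_{(p)}\ge\frac{\|T_{h-r}u\|_{L^1(1,2)}}{\|u\|_p}\ge\frac{c_1}{8e^2}\,\tau^{1-1/p}\sqrt N\ge\frac{c_1}{16e^2}\,N^{1/p-1/2}.\qedhere
\]
\end{proof}

The time-varying models that we use are very simple. They consist of identical first-order lags, with periodic gains at the input and output.

\begin{thm}\label{thm:lower}
For each $\eta>0$ there is a $\delta>0$ with the following property. For every sufficiently large $n$ there are a system $h$ of the form \eqref{eq:bank} and an $n$-state model $K$ of the form
\[
\dot x=-x+\mathbf B(t)u,\qquad y=\mathbf C(t)x,
\]
where the entries of $\mathbf B$ and $\mathbf C$ are real trigonometric polynomials of period $1$, such that
\[
\|T_h-K\|_{L^p(0,\infty)\to L^p(0,\infty)}\le n^\eta
\qquad\hbox{and}\qquad
E_m^p(h)\ge c\,n^{\theta_p}
\]
for all $1\le p\le\infty$ and all $m\le n^{1+\delta}$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:harm} with $\eta'=\min(\eta,1)/13$. Put $\delta=1/\log_2q\le1/2$, so that $2^{-d}N=N^{1-\delta}$ for $N=q^d$. For any choice of signs, let
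\[
\Delta(t,\tau)=\re\sum_{j=1}^{N-1}\eps_js_j(t)\overline{s_j(\tau)} .
\]
As in \cite[Lemma~2.21]{DL}, we write
\[
f(t-\tau)-\Delta(t,\tau)=\re\sum_{j=1}^{N-1}\eps_j\Bigl((e_j-s_j)(t)\,\overline{e_j(\tau)}+s_j(t)\,\overline{(e_j-s_j)(\tau)}\Bigr).
\]
This kernel has rank at most $4N^{1-\delta}$. It therefore equals $\mathbf C(t)\mathbf B(\tau)$ for a row $\mathbf C$ and a column $\mathbf B$ of at most that many real trigonometric polynomials.

For the corresponding model $K$, the kernel of $T_h-K$ is $e^{-(t-\tau)}\Delta(t,\tau)$ for $\tau<t$. By Proposition~\ref{prop:harm}, the integral of $|\Delta|$ over one period in either variable is at most $N^{6\eta'}$. Summing over periods and using Schur's test, we obtain
\begin{equation}\label{eq:periodic}
\|T_h-K\|_{L^p(0,\infty)\to L^p(0,\infty)}\le2N^{6\eta'}\qquad(1\le p\le\infty).
\end{equation}

Given a large $n$, let $N$ be the largest power of $q$ with $4N^{1-\delta}\le n$, and choose signs as in Lemma~\ref{lem:lti}. Then $N\le n^2$, so the right side of \eqref{eq:periodic} is at most $n^\eta$. Also $N\ge q^{-1}(n/4)^{1/(1-\delta)}$, and $1/(1-\delta)>1+\delta$. So for large $n$ we have $N\ge n$ and $cN/\log N\ge n^{1+\delta}$, and Lemma~\ref{lem:lti} gives the lower bound.
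\end{proof}

Combining this with Section~2 gives the result announced in \eqref{eq:main}.

\begin{cor}\label{cor:main}
Fix $1\le p\le\infty$, and let $m=m(n)$ satisfy $300n\le m\le n^{1+o(1)}$. Then
\[
\lim_{n\to\infty}\frac{\log\Lambda_p(n,m)}{\log n}=\Bigl|\frac12-\frac1p\Bigr| .
\]
Moreover, $p=2$ is the only value for which there is an integer $M$ such that $E_{Mn}^p(h)\le MV_n^p(h)$ for all $n$ and all $h\in L^1(0,\infty)$.
\end{cor}

\begin{proof}
Theorems~\ref{thm:Lp} and~\ref{thm:bibo} show that the upper limit is at most $\theta_p$. Theorem~\ref{thm:lower} gives $\Lambda_p(n,m)\ge cn^{\theta_p-\eta}$ for every $\eta>0$ and all large $n$. The last assertion follows from this lower bound if $p\ne2$, and from Theorem~\ref{thm:Lp} with $\theta=0$ if $p=2$.
\end{proof}

\begin{ex}
The contrast is clearest in terms of relative BIBO errors. The systems \eqref{eq:bank} satisfy $\|h\|_1\le2\sqrt N$. Fix $\eta>0$, take $q$ and $\delta$ as in the proof of Theorem~\ref{thm:lower}, and let $N$ be a large power of $q$. By Lemma~\ref{lem:lti} and \eqref{eq:periodic}, both of the following hold for all but a proportion $O(1/N)$ of the choices of signs.\\
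(i) Every time-invariant model with at most $cN/\log N$ states has error at least $c\|h\|_1$.\\
(ii) Some periodic model with at most $4N^{1-\delta}$ states has error at most $N^{-1/2+\eta}\|h\|_1$.
\end{ex}

\begin{rem}
Glover's operator $\Gamma_{h,w}$, with $w(t)=t^{-1/4}$, gives a lower bound for $L^2$ approximation because $\int_0^u(t(u-t))^{-1/2}\,dt=\pi$; see \cite{GLP,AP}. The same identity gives a natural lower bound for $E_n^\infty(h)$, namely
\[
\gamma_n(h)=\inf_{\rank A\le n}\ \frac1\pi\int_0^\infty\!\!\int_0^\infty|h(t+s)-A(t,s)|\,\frac{dt\,ds}{\sqrt{ts}} .
\]
Applying \eqref{eq:cut} to $h$ and an $n$-state model, extending $A$ by zero and letting $\ell\to\infty$, we see that $\gamma_n(h)\le3V_n^\infty(h)$. So by Theorem~\ref{thm:lower} this bound can underestimate the optimal BIBO error by a factor $n^{1/2-o(1)}$, even when the approximant is allowed $n^{1+o(1)}$ states.
\end{rem}

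\begin{rem}
We have not tried to optimize the constant $300$, and the value of $\delta$ given by the proof is very small. In the BIBO norm, the number of time-invariant states that always suffices to match $n$ time-varying states up to a constant factor lies between $n^{1+\delta}$ and $O(n^2\log n)$. We do not know its exact order of growth.
\end{rem}

\end{document}
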